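# Sharp Worst-Case Order of Termwise Sampling-Based Stability Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study determines how finely a state space must be sampled to verify stability when the Lyapunov function may be chosen freely. Ito and Fujimoto derived margins that shrink quadratically with the sampling interval $\tau$. One might therefore expect $\tau\approx\epsilon^{1/2}$ to suffice for a smooth system that tolerates disturbances of size $\epsilon$. We show that this fails for all *termwise* tests, which include theirs. A termwise test of order $p$ bounds each summand of the Lyapunov derivative, on each cell, by a polynomial of degree less than $p$. For systems with bounded derivatives in any fixed dimension $n\ge4$, the worst-case interval on a uniform grid is $\epsilon^{1+1/p}$, up to logarithmic factors. Second-order margins thus give a stability test of order $2/3$, even if the margins of the summands are exact. Cells this small remain necessary on adaptive shape-regular meshes with a fixed finite set of facet directions. With arbitrary cells and any fixed $p$, at least $\epsilon^{-(n-4)}$ cells are needed in the worst case, again up to logarithmic factors.

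## 1 Introduction

Sampling is a common way to verify Lyapunov inequalities for data-driven models. The inequality is evaluated at finitely many states, and a margin accounts for the states in between. Lipschitz margins are proportional to the sampling interval $\tau$ [2], whereas second derivatives give smaller margins [3]. Ito and Fujimoto [1] obtained $O(\tau^2)$ margins for a large class containing Gaussian processes and deep neural networks. Higher-order bounds also shorten verification substantially in experiments [4].

The constant in $O(\tau^2)$ depends on the Lyapunov function $V$. To know which *systems* can be verified at a given interval, one must consider every possible $V$. Earlier work on this question falls into three topics. Firstly, converse theorems provide smooth certificates for robust systems [5, 6], but do not determine the necessary mesh. Secondly, sampling lower bounds are known for reachability from random data [7], but exclude methods that know the model. Thirdly, certificates may require unbounded degree or unboundedly many pieces, as for switched linear systems [8]. The closest result is by Zhao, Zhao, and Gan [9], who proved that the degree of a polynomial Lyapunov function can be exponential in the Lipschitz-to-decay ratio. Such results restrict the form of $V$.

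We allow every $C^1$ function $V$ and measure difficulty by the size $\epsilon$ of the disturbances that the system tolerates. The contributions, for fixed $n\ge4$ and up to logarithmic factors, are as follows.

1. Section 3: We construct a plant with bounded derivatives whose $\epsilon$-perturbed trajectories all converge to a small ball (Theorem 1). Nevertheless, all its Lyapunov functions oscillate at scale $\epsilon$.
2. Section 4.2: On structured meshes, termwise tests of order $p$ need cells of diameter $\epsilon^{1+1/p}$ for this plant (Theorem 2). Conversely, that diameter suffices for all plants with the same derivative bounds and tolerance (Theorem 3). For $p=2$, the algorithm of [1] attains it when run on each simplex with a suitable $V$.
3. Section 4.3: With arbitrary cells, termwise tests of any fixed order still need $\epsilon^{-(n-4)}$ cells (Theorem 4).

To our knowledge, these are the first matching mesh bounds that hold over all Lyapunov functions.

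Several ingredients have precedents. Executing a program with baker's maps or a clocked differential equation goes back to Moore [10] and Branicky [11]. Branching dynamics followed by exact reversal is used in [9] to force alternating values of $V$. Our plant additionally tolerates disturbances almost as large as the wavelength of the alternation, which makes the exponent sharp. The order $p/(p+1)$ parallels the smearing of discontinuities by difference schemes [12].

***Remainder of this paper:*** Section 2 poses two problems, Section 3 builds the plant, Section 4 solves the problems, and Section 5 concludes. Longer proofs are in the appendices.

***Tips for readers:*** Sections 2, 3.1, and 4 can be read without the construction.

***Notation:*** $\|\cdot\|$ is the Euclidean or induced norm, $\mathbb B$ is the closed unit ball, and $\partial_s=\partial/\partial x_s$. Constants $C$ may change between lines and are independent of $\epsilon$ and $V$.

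## 2 Problem setting

### 2.1 Target systems and tests

Consider a closed-loop plant $\dot x=f(x)$ on $\mathbb R^n$. As in [1], a model consists of nominal dynamics $\mu$ and uncertainty $\sigma\ge0$ such that
$$f(x)\in\mathbb F(x):=\mu(x)+\prod_{s=1}^n[-\sigma_s(x),\sigma_s(x)].$$
The exact model is $\mu=f$, $\sigma=0$. For a $C^1$ function $V$, put
$$W=\sum_{s=1}^nW_s,\qquad W_s=\mu_s\partial_sV+\sigma_s|\partial_sV|.$$
Following [1, Problem 2], the task is to verify $V>0$ and $W<0$ on a given compact candidate region $K$.

Let $\phi^{\rm I}$ denote the linear interpolant of $\phi$. Margins are nonnegative numbers with $-\underline m(\phi)\le\phi-\phi^{\rm I}\le\overline m(\phi)$. Algorithm 1 of [1] accepts a simplex if $V>\underline m(V)$ and $W<-\overline m(W)$ at all its vertices.

**Definition 1 (Slack).** A model has *slack* $\epsilon$ on $K$ if no solution of $\dot x\in\mathbb F(x)+\epsilon\mathbb B$ stays in $K+\epsilon\mathbb B$ forever. A plant has slack $\epsilon$ if its exact model does.

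**Definition 2 (Termwise certificate).** A termwise certificate of order $p$ consists of a $C^1$ function $V$, sets $X_1,\dots,X_N$ covering $K$, called cells, and polynomials $q_{i,s}$ of degree less than $p$ such that, on $X_i\cap K$,
$$f_s\,\partial_sV\le q_{i,s}\quad(s=1,\dots,n),\qquad \sum_{s=1}^nq_{i,s}<0.\tag{1}$$

**Proposition 1 (Second-order margins are termwise).** Suppose that Algorithm 1 of [1], run globally or on subdomains with one $V$, accepts simplexes covering $K$. Then they are the cells of a termwise certificate of order 2 for $f$.

*Proof.* The margin $\overline m(W)$ is assembled from Lemmas 2 and 4 of [1], using the decomposition in the proof of its Theorem 9. It is at least $\sum_sm_s$, where $m_s$ is an upper margin of $W_s$. Since $f_s\partial_sV\le W_s$, the affine functions $q_{i,s}=W_s^{\rm I}+m_s$ satisfy (1). ∎

**Remark 1 (Scope).** Proposition 1 holds for every model containing $f$, and it remains true if each $m_s$ is replaced by its smallest valid value. Interval bounds on the summands give order 1, and Taylor bounds give any order. Trajectory-based tests [14] and tests exploiting cancellation between summands are not covered. Some restriction is needed, since the orbital derivative of a Lyapunov function can be made constant on compact sets away from the chain-recurrent set [13].

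**Definition 3 (Structured mesh).** Let $\mathcal A$ be a finite set of unit vectors and let $\gamma>0$. Cells form a mesh of type $(\mathcal A,\gamma)$ if they are convex polytopes with disjoint interiors and facet normals in $\mathcal A$, and each contains a ball of radius $\gamma$ times its diameter.

Examples are uniform grids of cubes, their standard triangulations, and adaptive refinements by smaller copies of these shapes, as in [1, Section 5.1].

### 2.2 Main problems

***Problem 1 (Sampling interval):*** How small must the cells of a structured mesh be to certify every plant with bounded derivatives and slack $\epsilon$?

***Problem 2 (Further improvement):*** How much can higher orders and unrestricted cells reduce the number of cells?

The natural benchmark is $\tau\approx\epsilon^{1/2}$. Two plants with bounded second derivatives that agree at the vertices of such a grid differ by at most $\epsilon$. Thus $O(\epsilon^{-n/2})$ samples of a plant with slack $\epsilon$ already imply that all its trajectories leave $K$.

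## 3 Proposed construction: A robust plant with oscillating Lyapunov functions

### 3.1 Summary of the construction

Fix integers $n\ge4$, $p\ge1$, and $k_0\ge\max\{p,2\}$, and a mesh type $(\mathcal A,\gamma)$. Let $K=\{x:1\le\|x\|\le3n\}$.

**Theorem 1 (Robust plant).** There is a constant $C_*$ such that, for every sufficiently small $\epsilon$, the $C^\infty$ plant $f$ of Section 3.3 has the following properties, where $\bar\epsilon:=\epsilon\log^{C_*}(1/\epsilon)$.

1. We have $f(0)=0$. On $K+\mathbb B$, the function $f$ and its derivatives up to order $k_0$ have norm at most 1.
2. Every solution of $\dot x\in f(x)+\epsilon\mathbb B$, from any initial state, satisfies $\limsup_{t\to\infty}\|x(t)\|\le\bar\epsilon$. In particular, $f$ has slack $\epsilon$ on $K$.

*Proof.* See Appendix B. ∎

The state circulates around a ring. During each turn, the plant magnifies tiny intervals, displaces the state inside them, and reverses the magnification. Some trajectories return slightly to the right and others slightly to the left, so $V$ must oscillate. No trajectory can keep returning, even under disturbances.

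### 3.2 Details of the program

Let $d=n-3$ and let $m$ be a large integer. Define
$$\lambda=2+\frac1m,\quad h=\lambda^{-m},\quad\rho=\frac1{8(m+1)},\quad\mathcal C=\Big\{\sum_{i=0}^{m-1}s_i\lambda^{-i}:s_i=\pm1\Big\}.$$
Then $1/2\le2^mh\le1$. Since $\sum_{i\ge1}\lambda^{-i}=1-8\rho$,
$$8\rho\le s\Big(s+\sum_{i\ge1}\xi_i\lambda^{-i}\Big)\le2\qquad\text{if }s=\pm1,\ |\xi_i|\le1.\tag{2}$$
Hence a number $c+h\eta$ with $c\in\mathcal C$ and $|\eta|\le1$ determines the digits $s_i$ successively. The $2^m$ intervals $c+[-h,h]$ are therefore disjoint.

Put $b=1/(4p+4)$ and $a=b/(2p+6)$. Fix a smooth $\psi$ supported in $(-1/4,1/2)$, with $|\psi|\le a$ and $\psi=(-1)^ja$ on $[jb,jb+b/2]$ for $j=0,\dots,p$. Let $Q$ be the time-one map of $\dot\eta=\psi(\eta)$. For $0\le\eta\le(p+2)a$ and $0\le j\le p$,
$$Q(jb+\eta)=jb+\eta+a\quad(j\text{ even}),\qquad Q(jb+\eta+a)=jb+\eta\quad(j\text{ odd}).\tag{3}$$
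Let $\alpha=\psi^2/(4da^2)$. Let $\operatorname{sg}$ be a fixed smoothing of the sign function, rescaled to equal the sign outside $(-\rho,\rho)$.

The program acts on $z=(w,y_1,\dots,y_d)\in\mathbb R^{n-2}$. Its instructions are *moves* and *checks*. For a move $\mathsf M$, the block $\mathsf B_j(\mathsf M)$ is the following.

1. Repeat $m$ times: check $|y_j|\ge4\rho$, and then apply
$$w\leftarrow w/\lambda,\quad w\leftarrow w+\operatorname{sg}(y_j),\quad y_j\leftarrow y_j-\operatorname{sg}(w),\quad y_j\leftarrow\lambda y_j.$$
2. Check $|y_j|\le1/2$ and apply $\mathsf M$.
3. Apply the inverses of the $4m$ moves of step 1 in reverse order.

We use the moves $\mathsf M_\pm:w\leftarrow w\pm h\alpha(y_j)$ and $\mathsf M_0:y_j\leftarrow Q(y_j)$. The whole program has $O(m)$ instructions:

- Check $|w|\le1/(32d)$.
- Run $\mathsf B_j(\mathsf M_+)$ for $j=1,\dots,d$.
- Check $w\ge1/(8d)$.
- Run $\mathsf B_j(\mathsf M_-)$ for all $j$, and then $\mathsf B_j(\mathsf M_0)$ for all $j$.

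Call $z$ *returning* if $|w|\le1/(32d)$, each $y_j=c_j+h\eta_j$ with $c_j\in\mathcal C$ and $|\eta_j|\le1/2$, and $|\psi(\eta_j)|=a$ for at least one $j$. For such a state, put $P(y)_j=c_j+hQ(\eta_j)$.

An *approximate run* is an execution in which an error of norm at most $hm^{-3}$ is added after each instruction, and no check is violated by more than $2\rho$.

**Lemma 1 (Behavior of the program).** For large $m$:

1. From a returning state, exact execution passes every check, keeps $\|z\|_\infty\le2$, and ends at $(w,P(y))$.
2. There is $N_0$, independent of $m$, such that $N_0$ consecutive approximate runs are impossible from any state.

*Proof.* See Appendix A. ∎

### 3.3 Details of the vector field

Write $x=(x_1,x_2,z)$ and let $\theta$ be the polar angle of $(x_1,x_2)$. Fix a smooth $2\pi$-periodic function $\varpi$ with values in $[1/2,1]$ and $\varpi(\theta)=\cos\theta$ for $|\theta|\le\pi/4$. Put $r=\varpi(\theta)\sqrt{x_1^2+x_2^2}$.

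Associate a vector field $g_i(z)$ and a function $\chi_i(z)\in[0,1]$ with instruction $i$.

- For a move, $\chi_i=0$, and $g_i$ is the linear field, shear field, or field $\psi$ whose time-one map is that move.
- For a check, $g_i=0$. The smooth function $\chi_i$ vanishes where the check holds and equals 1 where it is violated by at least $\rho$.

Choose smooth bumps $\zeta_i(\theta)\ge0$ of integral 1 and size $O(m)$, with disjoint supports in $(\pi/2,3\pi/2)$ arranged in program order. All these functions can be chosen with derivatives of each fixed order bounded polynomially in $m$ on bounded sets. For $r>0$, let $\Xi$ be the vector field
$$\dot\theta=\nu,\qquad\dot r=-\nu\sum_i\zeta_i\chi_i,\qquad\dot z=\nu\sum_i\zeta_ig_i,\qquad\nu:=\varpi(\theta)^2/r.$$
Fix a smooth cutoff $\beta\in[0,1]$ supported in $\{1\le r\le4,\ \|z\|_\infty\le4\}$ and equal to 1 on
$$\mathbb T:=\{2\le r\le3,\ \|z\|_\infty\le3\}\subset K.$$
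Set $f_0=\beta\Xi-(1-\beta)x$.

Choose a unit vector $v$ with no zero component and not orthogonal to any member of $\mathcal A$. Let $\mathsf O$ be an orthogonal matrix whose second column is $v$. The plant is
$$f(x)=m^{-k_1}\mathsf Of_0(\mathsf O^\top x),$$
where the constant $k_1$ is large enough for Theorem 1(1). Given $\epsilon$, take the largest $m$ with $hm^{-6-k_1}\ge\epsilon$. Since $h\asymp2^{-m}$, the choice $C_*=k_1+7$ gives
$$h/\bar\epsilon\to0\quad\text{as }\epsilon\to0.\tag{4}$$

From now on, we use the coordinates of $f_0$. On the box
$$\mathbb D=\{2\le x_1\le3,\ 0\le x_2\le1,\ \|z\|_\infty\le3\},$$
we have $r=x_1$ and $x_2=r\tan\theta$, so $f_0$ is the second unit vector. We write $t$ for the coordinate $x_2$ there.

**Lemma 2 (Constraints on a certificate).** There is a constant $C_0$, depending only on $v$, such that every termwise certificate for $f$, of any order $p'$, has the following properties.

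1. On $\mathbb D$, $\partial_tV<0$. For each cell there is a polynomial vector field $\pi_i$ of degree less than $p'$ with
$$\|\nabla V-\pi_i\|\le C_0|\partial_tV|\quad\text{on }X_i\cap\mathbb D.\tag{5}$$
2. For every $r\in[2,3]$ and returning $(w,y)$,
$$V(r,1,w,y)>V(r,0,w,P(y)).\tag{6}$$

*Proof.* In the original coordinates, $f=\varkappa v$ on the box, with $\varkappa=m^{-k_1}$. By (1), the numbers $q_{i,s}-\varkappa v_s\partial_sV$ are nonnegative and sum to less than $-\varkappa\partial_tV$. This proves the first property, with components $q_{i,s}/(\varkappa v_s)$ and $C_0=\sum_s|v_s|^{-1}$.

By Lemma 1(1), a trajectory leads from $(r,1,w,y)$ to $(r,0,w,P(y))$. It stays in $\mathbb T$, because each move changes one coordinate monotonically. By (1), $V$ strictly decreases along it. ∎

## 4 Solutions to Problems 1 and 2

### 4.1 Overview

Table 1 lists the exponents $E$ in the worst-case number $\epsilon^{-E}$ of cells, omitting logarithmic factors.

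**Table 1.** Cell counts for termwise certificates, $n\ge4$.

| Order | Cells | Necessary | Sufficient |
|---|---|---|---|
| 1 | Uniform grid | $2n$ | $2n$ |
| 2 | Uniform grid | $3n/2$ | $3n/2$ |
| 2 | Adaptive structured mesh | $3n/2-2$ | $3n/2$ |
| $p$ | Uniform grid | $n+n/p$ | $n+n/p$ |
| $p$ | Arbitrary sets | $n-4$ | $n+n/p$ |

Heuristically, $V$ oscillates across the flow with wavelength $h$, and its decrease along the flow is limited by the amplitude. Thus $\nabla V$ is about $1/h$ times larger than $\dot V$. Its approximation error relative to $\dot V$ is $(\tau/h)^p/h$, which must be small. The proofs must also handle functions $V$ with no bound on their derivatives or range.

### 4.2 Solution to Problem 1: The sampling interval

**Theorem 2 (Necessary interval).** For the plant of Theorem 1 and sufficiently small $\epsilon$, every termwise certificate of order $p$ on a mesh of type $(\mathcal A,\gamma)$ contains at least
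$$\bar\epsilon^{\,-1-(1+1/p)(n-2)}$$
cells of diameter at most $\bar\epsilon^{\,1+1/p}$.

*Proof.* See Appendix C. ∎

**Theorem 3 (Sufficient interval).** Let $K\subset\mathbb R^n$ be any compact set and let $p\ge1$. There is $c_*>0$, depending only on $K$, $n$, and $p$, such that the following holds for sufficiently small $\epsilon$. Suppose that a model has slack $\epsilon$ on $K$, and that $\mu$ and $\sigma$ are $C^2$ with derivatives of orders $0,1,2$ bounded by 1 on $K+\mathbb B$. Then some smooth $V>0$ has these properties.

1. Algorithm 1 of [1] accepts every simplex that meets $K$ and has diameter at most $c_*\epsilon^{3/2}/\log(1/\epsilon)$. Here it is run on that simplex, with $V,\partial_sV,\mu_s,\sigma_s$ as basis functions and their Hessians bounded by the suprema over that simplex.
2. Suppose also that the model is exact and $f$ is $C^p$ with derivatives up to order $p$ bounded by 1 on $K+\mathbb B$. Then every finite cover of $K$ by convex cells of diameter at most $c_*\epsilon^{1+1/p}/\log(1/\epsilon)$ carries a termwise certificate of order $p$ with this $V$.

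*Proof.* See Appendix D. ∎

**Corollary 1 (Solution to Problem 1).** Take $n,p,k_0,K$ as in Section 3.1, and use uniform cubical grids or their standard triangulations. Let $\tau_p(\epsilon)$ be the supremum of the cell diameters at which every plant satisfying Theorem 1(1) with slack $\epsilon$ has a termwise certificate of order $p$. For small $\epsilon$,
$$\frac{c_*\,\epsilon^{1+1/p}}{\log(1/\epsilon)}\le\tau_p(\epsilon)\le\epsilon^{1+1/p}\log^C(1/\epsilon).$$

**Remark 2 (Contribution of Theorems 2 and 3).** Up to logarithms, an interval $\tau$ resolves slack $\tau^{p/(p+1)}$. Passing from first-order to second-order margins raises the order of the stability test from $1/2$ to $2/3$. On these grids, no sharpening of the five margin lemmas of [1] and no richer class of Lyapunov functions can raise it further. The resulting $\epsilon^{-3n/2}$ cells are the cube of the benchmark in Section 2.2.

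### 4.3 Solution to Problem 2: Arbitrary cells and orders

**Theorem 4 (Barrier for all orders).** For the plant of Theorem 1 and sufficiently small $\epsilon$, every termwise certificate with $N$ arbitrary cells and any order $p'$ satisfies
$$N\,(p')^{\,n-3}\ge\bar\epsilon^{\,-(n-4)}.$$
The order $p'$ may depend on $\epsilon$.

*Proof.* See Appendix E. ∎

**Remark 3 (Contribution of Theorem 4).** Even with thin, curved, or flow-aligned cells, no fixed order reaches the benchmark exponent $n/2$ when $n\ge9$. The infimum of the exponents over all fixed orders lies between $n-4$ and $n$. The proof uses only the conclusions of Lemma 2. It therefore also covers every $C^1$ function with $\dot V<0$ on $K$ whose gradient has $N$ polynomial pieces of degree less than $p'$, however that function is verified.

## 5 Conclusion

This study determined the worst-case order of termwise stability tests on uniform grids for $n\ge4$. Margins of order $p$ give order $p/(p+1)$, up to logarithms. The simplex-wise algorithm of Ito and Fujimoto is therefore optimal among second-order termwise tests, but its order is $2/3$.

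Dimensions $n\le3$, the logarithmic factors, and the exact exponent for arbitrary cells at a fixed order remain open. Theorem 3 proves that a suitable $V$ exists and does not bound the cost of finding it.

## Appendix A. Proof of Lemma 1

Put $e_0=hm^{-3}$. Consider an approximate run entering $\mathsf B_j(\mathsf M)$ with $w=w_0$, where $|w_0|\le1/2$.

Let $s_i$ be the sign of $y_j$ at the check in round $i=0,\dots,m-1$. There $|y_j|\ge2\rho$, so the first shear adds exactly $s_i$ and produces
$$w=s_i+s_{i-1}\lambda^{-1}+\dots+s_0\lambda^{-i}+w_0\lambda^{-i-1}+O(e_0).$$
By (2), $\operatorname{sg}(w)=s_i$. Hence round $i$ acts as $(y_j,w)\mapsto(\lambda(y_j-s_i),\,s_i+w/\lambda)$, up to $O(e_0)$.

Put $c=\sum_is_i\lambda^{-i}$ and $c'=\sum_is_i\lambda^{i+1-m}$, and write the entering value of $y_j$ as $c+h\eta$. After step 1,
$$y_j=\eta+O(m^{-3}),\qquad w=c'+hw_0+O(e_0).$$
The next check gives $|\eta|\le1/2+o(1)$ as $m\to\infty$. After $\mathsf M$, write $y_j=\eta'$ and $w=c'+hw'$. Up to $O(m^{-3})$,
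$$(\eta',w')=(\eta,\,w_0\pm\alpha(\eta))\ \text{ for }\mathsf M_\pm,\qquad(\eta',w')=(Q(\eta),\,w_0)\ \text{ for }\mathsf M_0.$$
In particular, $|\eta'|,|w'|\le1$.

By downward induction on $i$, the two arguments of $\operatorname{sg}$ when round $i$ is inverted are
$$w=s_i+\dots+s_0\lambda^{-i}+w'\lambda^{-i-1}+O(e_0\lambda^{m-i}),$$
$$y_j=s_i+\dots+s_{m-1}\lambda^{i+1-m}+\eta'\lambda^{i-m}+O(e_0).$$
Both errors are $O(m^{-3})=o(\rho)$, so (2) shows that both values of $\operatorname{sg}$ are $s_i$. The block thus ends with $y_j=c+h\eta'+O(e_0)$ and $w=w'+O(m^{-3})$. Other coordinates change by $O(me_0)=o(h)$.

Without errors these formulas are exact. For a returning state, the checks in step 1 hold by (2), and those in step 2 hold by assumption. The middle check of the program holds because $w+\sum_j\alpha(\eta_j)\ge7/(32d)$. Inequality (2) also gives $\|z\|_\infty\le2$. This proves part 1.

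In any approximate run, the first check and $0\le\alpha\le1/(4d)$ ensure inductively that each block is entered with $|w|\le1/2$. The run replaces every $\eta_j$ by $Q(\eta_j)+o(1)$. The centers $c_j$ stay the same within and between runs, since the intervals $c+[-h,h]$ are disjoint. The middle check gives $\sum_j\alpha(\eta_j)\ge1/(16d)$, so $\psi(\eta_j)^2\ge a^2/(4d)$ for some $j$.

Let $\Psi$ be an antiderivative of $\psi$. The continuous function $\Psi\circ Q-\Psi$ is nonnegative, and it is positive wherever $\psi\ne0$. By compactness, every run increases $\sum_j\Psi(\eta_j)$ by at least a positive constant. Since $\Psi$ is bounded, part 2 follows. ∎

## Appendix B. Proof of Theorem 1

Part 1 holds by construction. After rotating and rescaling time, it suffices to consider $\dot x\in f_0(x)+\epsilon_0\mathbb B$ with $\epsilon_0=hm^{-6}$. Solutions are bounded, since $f_0=-x$ outside a compact set. Where $r>0$,
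$$\dot r\le-\Lambda+C\epsilon_0,\qquad\Lambda:=\beta\nu\sum_i\zeta_i\chi_i+(1-\beta)r\ge0.$$

We claim that, for a large constant $T_0$, every time interval of length $T_0$ on which $r\ge1/2$ satisfies $\int\Lambda\,dt\ge hm^{-5}$.

Otherwise, $\int(1-\beta)\,dt\le2hm^{-5}$. The function $\beta(x(t))$ is $O(m)$-Lipschitz, so $\beta\ge1/2$ throughout. Hence $\dot\theta=\beta\nu+O(\epsilon_0)$ lies between two positive constants. Choose $T_0$ so that the solution makes at least $N_0+1$ turns. With $\theta$ as the independent variable,
$$\frac{dz}{d\theta}=\sum_i\zeta_ig_i(z)+e(\theta),\qquad\|e\|\le C(1-\beta+m\epsilon_0),$$
and therefore $\int\|e\|\,d\theta\le Chm^{-5}$.

Divide each turn, starting at $\theta=\pi/2$, into consecutive arcs, each containing the support of one $\zeta_i$. Let $\varphi^Z$ be the time-$Z$ flow of $g_i$. For $0\le Z\le1$, its Lipschitz constant is $O(m)$ for the shears and $O(1)$ otherwise. If $Z(\theta)$ is the integral of $\zeta_i$ from $\theta$ to the end of the arc, then
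$$\frac d{d\theta}\varphi^{Z(\theta)}(z(\theta))=D\varphi^{Z(\theta)}(z(\theta))\,e(\theta).$$
Each instruction is thus executed with error $O(hm^{-4})\le hm^{-3}$.

During a check, $z$ moves by at most this amount. If the check were violated by more than $2\rho$, then $\chi_i=1$ on the whole arc and $\int\Lambda\,dt\ge1/2$, which is excluded. We obtain $N_0$ consecutive approximate runs, contradicting Lemma 1.

By the claim, $r$ falls by at least $hm^{-5}/2$ in every such interval. The solution therefore enters $\{r\le1/2\}$. Since $f_0=-x$ for $r\le1$, it stays there, and $\limsup\|x(t)\|\le\epsilon_0\le\bar\epsilon$. ∎

## Appendix C. Proof of Theorem 2

Let $\vartheta=Ah^{1+1/p}$. We fix the large constant $A$ first and then take $m$ large. All other constants here are independent of $A$.

Let $\Gamma\subset\mathbb R^{n-2}$ consist of the points $(r,w,y_2,\dots,y_d)$ with
$$2\le r\le3,\qquad|w|\le1/(32d),\qquad y_j\in\mathcal C+h[-1/2,-1/4].$$
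Its volume is at least $1/C$, and $P$ fixes these $y_j$. A point of $\Gamma$ and a center $c\in\mathcal C$ determine a *strip* $\{0\le t\le1,\ |y_1-c|\le h\}$ in $\mathbb D$.

We show that every strip meets a cell of diameter less than $\vartheta$. Such a cell meets strips for at most two centers and for a subset of $\Gamma$ of volume at most $\vartheta^{n-2}$. There are then at least $2^m\vartheta^{-(n-2)}/C$ such cells, and (4) gives the theorem.

Suppose that all cells meeting some strip have diameter at least $\vartheta$. On that strip, write $y=y_1-c$ and $u(t,y)=-V$, so that $\partial_tu>0$. Choose an integer $R$ with
$$\delta:=ah/R\in[c_0\vartheta/2,\ c_0\vartheta],$$
where the small constant $c_0\le1/(p+2)$ is fixed in Step 2. Call a function *$e$-polynomial* on an interval if it is uniformly within $e$ of a polynomial of degree at most $p$ there.

**Step 1: One cell.** Let $J\subset I\subset[-h,h]$ be intervals of lengths $\delta$ and $(p+2)\delta$. Equivalence of norms on polynomials gives a constant $C_1$ such that
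$$\sup_{I'}g\le C_1(\operatorname{avg}_Jg+e)\tag{7}$$
whenever $J\subseteq I'\subseteq I$ and $g\ge0$ is $e$-polynomial on the interval $I'$.

Put $C_2=2C_0C_1+1$ and $S=2|I|$. Suppose that $[t_0,t_1]\times I$ lies in one cell, with $t_1-t_0=2C_2S$. Let $\omega=\operatorname{avg}_J(u(t_1,\cdot)-u(t_0,\cdot))$. We claim that $u(t',\cdot)$ is $C\omega$-polynomial on $I$ for some $t'\in[t_0,t_1]$.

Integrating (5) in $y$ shows that, for $t\in[t_0,t_1]$, the function $u(t,\cdot)$ is $(C_0\int_{I'}\partial_tu\,dy)$-polynomial on every subinterval $I'$. For $0\le s\le S$, define
$$I_s=\{y\in I:\operatorname{dist}(y,J)\le s\},\qquad g_s=u(t_1-C_2s,\cdot)-u(t_0+C_2s,\cdot)\ge0,$$
$$E(s)=\int_{I_s}g_s\,dy,\qquad\Phi(s)=\int_{I_s}\big(\partial_tu(t_1-C_2s,y)+\partial_tu(t_0+C_2s,y)\big)\,dy.$$
The function $g_s$ is $C_0\Phi(s)$-polynomial on $I_s$, and $\operatorname{avg}_Jg_s\le\omega$. By (7), almost everywhere,
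$$E'\le2\sup_{I_s}g_s-C_2\Phi\le2C_1\omega-\Phi.$$
Since $E(0)=\delta\omega$ and $E(S)=0$, we get $\int_0^S\Phi\le CS\omega$. Some $s\in[S/2,S]$ therefore has $\Phi(s)\le C\omega$. For this $s$ we have $I_s=I$, which proves the claim.

**Step 2: Several cells.** Let $u_k(t)$ be the average of $u(t,\cdot)$ over $J_k=[k\delta,(k+1)\delta]$. All indices below satisfy $J_k\subset[-h,h]$. Put
$$\omega_k(t)=u_k(t+\vartheta)-u_k(t-\vartheta),$$
and let $\Delta_j$ be the forward difference in $k$ with step $j$. We claim that
$$|\Delta_1^{p+1}u_k(t)|\le C\omega_{k+1}(t)\qquad(\vartheta\le t\le1-\vartheta).\tag{8}$$

Take $I=J_k\cup\dots\cup J_{k+p+1}$ and $J=J_{k+1}$. If a cell meets $[t-\vartheta,t+\vartheta]\times I$, shrink it about a point of intersection until its diameter is $\vartheta$. This shows that the cell contains a ball of radius $\gamma\vartheta$ within distance $\vartheta$ of the rectangle. By disjointness, only $O(1)$ cells meet the rectangle.

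Their facet hyperplanes are transversal to $v$. Each therefore meets $\mathbb R\times I$ within a $t$-interval of length at most $C\delta$. If $c_0$ is small, both $[t-\vartheta,t]$ and $[t,t+\vartheta]$ contain an interval of length $2C_2S$ avoiding all these $t$-intervals. Its product with $I$ lies in one cell.

Step 1 now gives times $t'\le t\le t''$, within $\vartheta$ of $t$, at which $u$ is $C\omega_{k+1}(t)$-polynomial on $I$. By (7), $u(t'',\cdot)-u(t',\cdot)\le C\omega_{k+1}(t)$ on $I$. The function $u(t,\cdot)$ lies between these two, so it is also $C\omega_{k+1}(t)$-polynomial. The operator $\Delta_1^{p+1}$ annihilates the averages of a polynomial of degree at most $p$, and (8) follows.

Let $R'=(2p+6)R$, so that $R'\delta=bh$. If $\mathsf S$ is the index shift, then $\Delta_j=(1+\mathsf S+\dots+\mathsf S^{j-1})\Delta_1$. For steps $R_0,\dots,R_p\le R'$, the product of the $p+1$ geometric sums has coefficients at most $(R')^p$. Thus (8) implies
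$$|\Delta_{R_0}\cdots\Delta_{R_p}u_k(t)|\le CR^p\sum_{k<k'<k+R_0+\dots+R_p}\omega_{k'}(t).\tag{9}$$
Both end indices are absent from this sum, which is essential in the next step.

**Step 3: Propagation along the strip.** Let $L=(p+1)R'$, so that $L\delta=h/4$. For $0\le l\le L$ and $0\le s\le1/2$, define
$$\mathcal I_l=\{R-l,\dots,(p+2)R-1+l\},\qquad s_l=\frac l{4L},$$
$$g_k(s)=u_k(1-s)-u_k(s),\qquad G_l(s)=\sum_{k\in\mathcal I_l}g_k(s).$$
Each $g_k$ is nonnegative and nonincreasing, and
$$g_k(s-\vartheta)-g_k(s+\vartheta)=\omega_k(s)+\omega_k(1-s).\tag{10}$$
Put
$$B=\max_{k\in\mathcal I_0}g_k(0)>0,\qquad\kappa=R^{p+1}\vartheta\le CA^{-p}.$$

Fix $l<L$ and let $d_l=G_l(s_l)-G_l(s_{l+1})$. Since $L\vartheta=O(h)$, the interval $[s_l,s_{l+1}]$ contains at least $1/(16L\vartheta)$ nonoverlapping windows $[s-\vartheta,s+\vartheta]$. On one of them, $G_l$ drops by at most $16L\vartheta d_l$. At its center $s$, (9) and (10) give
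$$|\Delta_R^{p+1}g_k(s)|\le C\kappa d_l\qquad\text{whenever }k,\ k+(p+1)R\in\mathcal I_{l+1}.$$
The set $\mathcal I_0$ contains $p+1$ consecutive terms of every progression with step $R$. Every index in $\mathcal I_{l+1}$ is reached from these in $O(1)$ extrapolation steps. Hence $g_k(s)\le C(B+\kappa d_l)$ on $\mathcal I_{l+1}$.

Apply this bound to the two new indices and use $g_k(s_{l+1})\le g_k(s)$. For large $A$,
$$G_{l+1}(s_{l+1})\le G_l(s_l)-d_l+2C(B+\kappa d_l)\le G_l(s_l)+2CB.$$
Summing over $l$ gives $G_L(1/4)\le CRB$. Choosing a window in $[1/4,1/2]$ in the same way, we find $t_*$ with
$$\sum_{k\in\mathcal I_L}\omega_k(t_*)\le C\vartheta RB.\tag{11}$$

**Step 4: Alternation.** Let $0\le k<(p+2)R$ and $0\le j\le p$. Averaging (6) and using (3) yields
$$u_{k+jR'}(1)<u_{k+jR'+R}(0)\quad(j\text{ even}),\qquad u_{k+jR'+R}(1)<u_{k+jR'}(0)\quad(j\text{ odd}).$$
Thus $(-1)^j\Delta_Ru_{k+jR'}(t_*)>0$. All terms in the binomial expansion of $\Delta_{R'}^p(\Delta_Ru_k)(t_*)$ consequently have the same sign. By (9) and (11),
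$$0<\Delta_Ru_k(t_*)\le|\Delta_{R'}^p\Delta_Ru_k(t_*)|\le C\kappa B.$$
For $k\in\mathcal I_0$, the case $j=0$ also gives
$$u_{k-R}(t_*)<u_k(0)<u_k(1)<u_{k+R}(t_*).$$
Therefore $B\le2C\kappa B$. Since $B>0$ and $\kappa\le CA^{-p}$, this is impossible for large $A$. ∎

## Appendix D. Proof of Theorem 3

Near $K$ we have $\mathbb F(x)\subset\mathbb F(x')+2\|x-x'\|\mathbb B$ for nearby $x,x'$. Put $H(x,\xi)=\max_{v\in\mathbb F(x)}\xi\cdot v$, so that $W=H(x,\nabla V)$.

**Step 1: Exit time.** Let $\Omega=\{\operatorname{dist}(\cdot,K)<\epsilon/2\}$. Let $T(x)$ be the supremum of the times for which a solution of $\dot x\in\mathbb F(x)+(\epsilon/2)\mathbb B$ from $x$ can stay in $\Omega$. Set $T=0$ outside $\Omega$. Continuous dependence on the initial state shows that $T$ is lower semicontinuous, hence measurable.

Such a solution cannot have $\|x(i)-x(j)\|\le\epsilon/6$ at integer times $i<j$. Otherwise, adding $(t-j+1)(x(i)-x(j))$ on $[j-1,j]$ would close it into a periodic solution forbidden by Definition 1. A packing bound therefore gives $T\le C\epsilon^{-n}$.

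Let $U$ be the convolution of $T$ with a standard mollifier of radius $\epsilon/16$. Then $\|\nabla U\|\le C\epsilon^{-n-1}$. Suppose $\operatorname{dist}(x,K)\le\epsilon/4$ and $v\in\mathbb F(x)+(\epsilon/4)\mathbb B$. The constant velocity $v$ is admissible throughout $x+(\epsilon/8)\mathbb B\subset\Omega$. Thus $T(x'+sv)\le T(x')-s$ for $\|x'-x\|\le\epsilon/16$ and small $s>0$. Averaging gives $\nabla U(x)\cdot v\le-1$, and hence
$$H(x,\nabla U(x))+\frac\epsilon4\|\nabla U(x)\|\le-1.\tag{12}$$

**Step 2: Relative derivative bounds.** Let $\ell=\epsilon/(32(n+2)\log(1/\epsilon))$. Let $\mathcal K$ be the probability density proportional to $\exp(-\sqrt{1+\|x\|^2/\ell^2})$. It satisfies $\|D^j\mathcal K\|\le C\ell^{-j}\mathcal K$ for $j\le\max\{p,2\}$, and it changes by at most a factor $\mathrm e$ over distance $\ell$. Its mass outside $(\epsilon/16)\mathbb B$ is $O(\epsilon^{n+2})$.

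Define $V=U*\mathcal K+\text{const}$ and $\Theta=1+\|\nabla U\|*\mathcal K$. Then $\Theta$ also changes by at most a factor $\mathrm e$ over distance $\ell$, and
$$\|D^j\nabla V\|\le C\ell^{-j}\Theta.\tag{13}$$
If $\operatorname{dist}(x,K)\le\epsilon/8$ and $\|x'-x\|\le\epsilon/16$, then (12) gives
$$H(x,\nabla U(x'))\le-1-\frac\epsilon8\|\nabla U(x')\|.$$
For other $x'$, this holds with an additional term $C\epsilon^{-n-1}$. Since $H(x,\cdot)$ is convex, Jensen's inequality yields
$$W(x)\le-1-\frac\epsilon8(\Theta(x)-1)+C\epsilon\le-\frac\epsilon8\Theta(x).\tag{14}$$

**Step 3: Margins.** Consider a convex cell of diameter $\tau\le\ell$ meeting $K$. Let $\Theta_0$ be the value of $\Theta$ at one of its points.

For part 1, let $m(\phi)$ denote the larger margin of a basis function $\phi$. Lemma 1 of [1] gives $m(\phi)\le(n/8)\tau^2\sup\|D^2\phi\|$. The upper margins that its Lemmas 2, 4, and 5 assign to $\phi g$, and to $|\phi|g$ when $g\ge0$, are at most
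$$m(\phi)\big(\sup|g|+m(g)\big)+m(g)\big(\sup|\phi|+m(\phi)\big)+\operatorname{osc}\phi\,\operatorname{osc}g,$$
where $\operatorname{osc}$ is the oscillation over the vertices. Take $\phi=\partial_sV$ and $g=\mu_s$ or $\sigma_s$. By (13), $\overline m(W)\le C(\tau/\ell)^2\Theta_0$. By (14), the test for $W$ passes if $\tau\le\epsilon^{1/2}\ell/C$. A large additive constant in $V$ makes the positivity test pass.

For part 2, (13) bounds the remainder of the Taylor polynomial of degree $p-1$ of $f_s\partial_sV$ by $e=C(\tau/\ell)^p\Theta_0$. Let $q_{i,s}$ be that polynomial plus $e$. Then $q_{i,s}\ge f_s\partial_sV$, and $\sum_sq_{i,s}\le W+2ne<0$ if $\tau\le\epsilon^{1/p}\ell/C$. ∎

## Appendix E. Proof of Theorem 4

The case $n=4$ is trivial, so let $d=n-3\ge2$. We use Warren's theorem [15]: $M\ge d$ real polynomials of degree at most $p'$ in $d$ variables realize at most $(4\mathrm ep'M/d)^d$ sign vectors in $\{-1,1\}^M$.

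Fix $r=2$ and $w=0$, and write $V(t,y)$. For $c\in\mathcal C^d$, define
$$Y_c=c+h[0,b+a]^d,\qquad V_c=\min_{Y_c}V(0,\cdot),\qquad Z_c(t)=\{y\in Y_c:V(t,y)\le V_c\}.$$
The compact sets $Z_c(t)$ are nonempty and increase with $t$. Every boundary point $y$ of $Y_c$ is returning, and $P(y)\in Y_c$ because $Q([0,b+a])=[a,b]$. By (6),
$$V(t,y)\ge V(1,y)>V(0,P(y))\ge V_c.$$
Hence $Z_c(t)$ lies in the interior of $Y_c$.

Put $C_3=8dC_0$ and $\mathcal G=[-1,1]\cap4C_3h\mathbb Z$. Consider all pairs $(c,e)$ with $c\in\mathcal C^d$ and $e\in\{1\}\times\mathcal G^{d-1}$. There are at least $h^{-(2d-1)}/C$ of them. Each function
$$\varphi_{c,e}(t)=\max_{y\in Z_c(t)}e\cdot y$$
is nondecreasing, with total increase at most $dh$. By averaging and Markov's inequality, there is one $t\in(0,1)$ at which all these functions are differentiable and at least half satisfy $\varphi_{c,e}'(t)\le2dh$. Fix this $t$ and call those pairs *good*.

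For a good pair, let $y^*$ be a maximizer, and evaluate derivatives at $(t,y^*)$. If $\nabla_yV\cdot\xi<|\partial_tV|$, then $y^*+s\xi\in Z_c(t+s)$ for small $s>0$. Therefore
$$\{\xi:\nabla_yV\cdot\xi<|\partial_tV|\}\subset\{\xi:e\cdot\xi\le2dh\}.$$
This inclusion forces $\nabla_yV=Ge$ for some $G>0$, with $|\partial_tV|\le2dhG$.

Assign the pair to a cell containing $(t,y^*)$. Let $\pi^1,\dots,\pi^d$ be the $y$-components of that cell's polynomial field, regarded as polynomials in $y$. By (5), $|\pi^j(y^*)-Ge_j|\le2dC_0hG$. For small $h$, it follows that
$$\pi^1(y^*)>0,\qquad\Big|\frac{\pi^j(y^*)}{\pi^1(y^*)}-e_j\Big|\le C_3h.$$
Consequently, the $O(1/h)$ polynomials
$$y_j-c'\quad(1\le j\le d,\ c'\in\mathcal C),\qquad\pi^j-(g+2C_3h)\pi^1\quad(2\le j\le d,\ g\in\mathcal G)$$
are all nonzero at $y^*$. The signs of the first family determine $c$, and those of the second determine $e$.

By Warren's theorem, each cell receives at most $(Cp'/h)^d$ good pairs. Thus $N(p')^d\ge h^{-(d-1)}/C$, and (4) gives the result. ∎
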